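# Scanning in Time and Frequency: Exact Optimality of the Golden Lattice for a Bounded Range of Bandwidths, and the Order of the Second Term of Planar Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many instantaneous single-frequency scans are needed to detect, with certainty, an Invader who sends a given volume $Q$ and may trade bandwidth for duration. Let $\varphi$ be the golden ratio and $\kappa=1+2/\sqrt5$. If the Invader's bandwidth may be anywhere in $[a,c]$ with $c/a\ge\varphi^5\approx11.09$, then the least density of scans, for a wide band and a long horizon, is exactly $\kappa/Q$. The golden lattice attains it. For $c/a<\varphi^3$ the least density is smaller. For unrestricted bandwidth we find the optimal number of scans up to an additive logarithmic term, and show that this term is really present. Equivalently, the minimal dispersion of $n$ points in the unit square is $\kappa/(n+\Theta(\log n))$. In the unrestricted case we also show that an optimal schedule is locally close to a golden lattice around all but logarithmically many of its scans.

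## I. Introduction

A network that polices its spectrum does not know what shape an illegal transmission will take. A given file can be sent quickly over a wide band or slowly over a narrow one. A scanning schedule tuned to one of these choices leaves room for the other.

Garnaev, Trappe and Kung [1] modeled spectrum scanning as a game between a Scanner and an Invader whose bandwidth lies in an interval $[a,c]$. For a single scan and known widths, they showed that tiling the band is optimal. In [2] the model was extended to uncertain characteristics of the Invader.

Once time is included, a transmission is an axis-parallel rectangle, and the Scanner has to pierce all rectangles of a given area. The largest area of an empty rectangle is called the *dispersion* of a point set. Golden-ratio constructions for this problem were given in [3], [4], [5], and general lattices were analyzed in [6]. For $n$ points in the unit square, Kritzinger and Wiart [4] attained dispersion $(1.894\ldots+o(1))/n$ and conjectured that this constant is optimal. Lower bounds with constants $5/4$ and $1.504$ were proved in [7] and [8]. The periodic problem, whose constant is $2$, is treated in [9].

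These results do not give the optimum for a bounded range of bandwidths, which is the setting of [1]. One might expect the cost of scanning to increase with every enlargement of the range. Nor is it clear that lattices suffice, since they are suboptimal for some finite families of rectangles [10]. We show that the optimal density stops increasing at a bandwidth ratio between $\varphi^3$ and $\varphi^5$, and that from then on the golden lattice is exactly optimal.

Because this bound uses only a bounded range of shapes, different ranges can be used in different parts of the domain. This yields the minimal number of points up to an additive logarithm, which is much finer than the conjecture of [4].

The proofs follow successive splittings of gaps, in the spirit of de Bruijn and Erdős [11]. Triangles inscribed in empty rectangles were used in [12] for the related packing problem, and the view of a maximal empty rectangle as an exchange of such triangles appears in [13]. The construction in Theorem 2 uses Riesz products, following Halász [14].

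The paper is organized as follows. Section II formulates the problem. Sections III and IV give the results for bounded and unrestricted bandwidth. Section V contains numerical illustrations, Section VI a discussion, and Section VII the proofs.

## II. Formulation of the Scanning Problem

The Scanner monitors the band $[0,L]$ during the period $[0,T]$. A *scan* is a point $p=(f_p,t_p)$ of this domain, and a *schedule* is a finite set of scans. The Invader chooses a bandwidth $y$ and a rectangle
$$[f,f+y]\times[t,t+Q/y]\subseteq[0,L]\times[0,T].$$
He is detected if the rectangle contains a scan. A schedule is *secure* if it detects every admissible choice, so it works even when the Invader knows it. The Scanner pays for each scan and seeks a smallest secure schedule.

We consider two scenarios.

(a) *Bounded bandwidth.* Here $y\in[a,c]$, where $0<a\le c\le L$. The least size of a secure schedule is $N(L,T)$.

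(b) *Unrestricted bandwidth.* Every rectangle of area $Q$ in the domain is admissible. By rescaling we take $L=Q=1$, and write $N_\infty(T)$ for the least size.

Throughout,
$$\varphi=\frac{1+\sqrt5}2,\qquad g=\frac1\varphi,\qquad \kappa=\frac{\varphi^3}{\sqrt5}=1+\frac2{\sqrt5}.$$
The vectors $e_k=((-g)^k,\varphi^{k-3})$, $k\in\mathbb Z$, satisfy $e_k=e_{k-1}+e_{k-2}$ and generate a lattice $\Lambda$ of density $\kappa$. For $\mu>0$, let $\Lambda_\mu$ and $e_k^\mu$ be their images under $(f,t)\mapsto(\mu f,t/\mu)$. A *golden lattice* is a translate of some $\Lambda_\mu$. Note that $\Lambda_{\varphi^2\mu}=\Lambda_\mu$.

## III. Optimal Scanning for Bounded Bandwidth

If $a=c$, tiling gives the optimal density $1/Q$. The first theorem describes what happens as the range grows.

**Theorem 1.** *(a) Let $c/a\ge\varphi^5$ and $T\ge 2Q/a$. Then*
$$\frac{\kappa}{Q}\,(L-\varphi^2a)\Big(T-\frac{2Q}a\Big)\le N(L,T)\le\frac{\kappa}{Q}\,LT.$$
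*In particular, $N(L,T)/(LT)\to\kappa/Q$ as $L,T\to\infty$, and a dilated golden lattice attains this density.*

*(b) If $c/a<\varphi^3$, then $\limsup_{L,T\to\infty}N(L,T)/(LT)<\kappa/Q$.*

## IV. Optimal Scanning for Unrestricted Bandwidth

Theorem 1 with $a=T^{-1/2}$ already gives $N_\infty(T)\ge\kappa T-O(\sqrt T)$. The true saving at the boundary is much smaller.

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $T$,*
$$\kappa T-C_1\ln T\le N_\infty(T)\le\kappa T-C_2\ln T .$$
*Consequently, the minimal dispersion of $n$ points in the unit square is*
$$\frac{\kappa}{n+\Theta(\log n)}=\frac\kappa n-\Theta\Big(\frac{\log n}{n^2}\Big).$$

To describe the optimal schedules, call a scan $p$ *$(\rho,\eta)$-golden* if the following holds after moving $p$ to the origin and applying some rescaling $(f,t)\mapsto(hf,t/h)$. There is an injection from $\Lambda_\mu\cap[-2\rho,2\rho]^2$ into the schedule, for some $\mu$, that moves every point by at most $\eta$ and whose image contains all scans in $[-\rho,\rho]^2$.

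**Theorem 3.** *For all $\rho,\eta>0$ there is a constant $C$ with the following property. For $T\ge2$ and unrestricted bandwidth, a secure schedule with $n$ scans has at most $C(n-N_\infty(T)+\ln T)$ scans that are not $(\rho,\eta)$-golden.*

## V. Numerical Illustrations

Take the values used in [1]: $L=1$, $a=0.01$, and $c=0.2$ or $0.3$. Both ratios exceed $\varphi^5$. By Theorem 1, the necessary long-run number of scans per unit time lies between $1.844/Q$ and $1.895/Q$. It would be $1/Q$ if the bandwidth were known to be $0.01$.

The modified Fibonacci sets of [4, Theorem 4] have dispersion $\kappa/(n+O(1))$. Theorem 2 shows that they use $\Theta(\log n)$ more points than their dispersion requires.

## VI. Discussion

Once the Invader can vary his bandwidth by a factor of about eleven, further flexibility does not raise the necessary density of scans. The same lattice is then optimal for every such range, so the Scanner need not know $a$ and $c$.

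We have treated scans as points. If each scan has width $x$, their centers must meet every rectangle of area $Q(1+x/a)$ with width in $[a+x,c+x]$. So for $(c+x)/(a+x)\ge\varphi^5$, the limiting density lies between $\kappa/(Q(1+x/a))$ and $\kappa/Q$.

The exact density for $x>0$, the exact critical ratio in $[\varphi^3,\varphi^5]$, and the best constants in Theorem 2 remain open.

## VII. Appendix

### A. Links and chains

Order the scans by time and by frequency, breaking ties once and for all. Call the lines $f=0$ and $f=L$ *walls*.

A *link* is a pair $R=(p,q)$, with $p$ earlier than $q$, such that no scan lies between them in both orders. Among the scans between $p$ and $q$ in time, the nearest in frequency on the left and on the right are the *sides* of $R$. A wall replaces a missing side. The four frequencies cut out consecutive segments of lengths $l,d,r\ge0$. Put $W=l+d+r$ and $H=t_q-t_p$. The open $W\times H$ rectangle of the link is empty. The link is *golden* if $l=r=g^2W$ (so $d=g^3W$) and $WH=1$.

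Reveal the scans after $p$ one at a time. A *state* consists of $p$ and its two current neighbors in frequency, initially the walls. Its *width* is the distance between these neighbors. The state changes exactly when the revealed scan forms a link with $p$. This sequence of states and links is the *forward chain* of $p$. The *backward chain* is defined by reversing time.

A link $(p,q)$ belongs to the forward chain of $p$ and the backward chain of $q$. In these two chains, it changes the distances to the neighbors as follows:
$$(l,d+r)\to(l,d),\qquad (l+d,r)\to(d,r).\tag{1}$$

**Lemma 1.** *The links of $\Lambda$ are the pairs $(z,z+e_k)$, with sides $z+e_{k-1}$ and $z+e_{k-2}$. They are golden, and $\Lambda$ meets every closed axis-parallel rectangle of area $1$.*

*Proof.* Consider the open rectangle with $0,e_k,e_{k-1},e_{k-2}$ on its four sides. A point $ie_{k-1}+je_{k-2}$ is outside its time range if $i,j\ge1$ or $i,j\le0$. Otherwise it is outside its frequency range. So these pairs are links, and they are golden by inspection. They follow one another in the forward chain, and their heights range from $0$ to $\infty$, so there are no others.

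Any empty open rectangle can be extended in time until it meets the two ends of a link. Its area is therefore at most $1$. A closed empty rectangle could be slightly enlarged, which proves the last claim. ∎

### B. The basic inequality

Define $C^1$ functions $A,B,E$ on $[0,\infty)$ that vanish on $[0,1]$ and have the following derivatives.

| $y$ | $A'$ | $B'$ | $E'$ |
|---|---|---|---|
| $[1,\varphi]$ | $y-1$ | $g-\frac gy$ | $g+\frac{g^3}2-\frac{2g}y+\frac1{2y^2}$ |
| $[\varphi,\varphi^2]$ | $\varphi y-2$ | $1-\frac{2g}y$ | $\frac\varphi2-\frac{2g}y+\frac g{2y^2}$ |
| $[\varphi^2,\varphi^3]$ | $\sqrt5$ | $\frac12-\frac{2g}y+\frac{\varphi^4}{2y^2}$ | $g^2$ |
| $[\varphi^3,\varphi^4]$ | $\sqrt5$ | $g^2+\frac{g^5(\varphi^4-y)^2}{2y^2}$ | $g^2$ |
| $[\varphi^4,\infty)$ | $\sqrt5$ | $g^2$ | $g^2$ |

Put $\Gamma=B-E$. The table gives these facts:

- $A$ and $E$ are convex, and $\Gamma'\ge0$.
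- $B'=gA'/y$ on $(0,\varphi^2]$, and $B'$ is nonincreasing on $[\varphi^2,\infty)$.
- $A(y)\ge\sqrt5\,y-\varphi^3$, with equality for $y\ge\varphi^2$.

The potential of a state with distances $(l,r)$ is
$$\Phi(l,r)=(B+\Gamma)(l+r)-E(l)-E(r).$$
It is nondecreasing in each variable, because $(B+\Gamma)'\ge E'$ and $E$ is convex. For $l,r\ge\varphi^4$ it equals
$$3\!\int\! yE''-2\!\int\! yB''=3(4g\ln\varphi-g^2-g^4)-2(6g\ln\varphi-1-g^2)=5g^3.$$
Hence $0\le\Phi\le5g^3$. Note that $5g^3\kappa=\sqrt5$.

For $l,d,r\ge0$ with $W=l+d+r>0$, put
$$\begin{aligned}
\Psi&=(B+\Gamma)(W)-B(l+d)-B(d+r)+E(d),\\
M&=A(W)-A(l+d)-A(d+r)+A(d)\ \ge0,\\
D&=\Psi-M/\min(W,\varphi^5).
\end{aligned}$$
Here $\Psi$ is half the total decrease of $\Phi$ in the two transitions (1).

**Lemma 2.** *We have $D\ge0$, and $M=W\Psi$ whenever $l=r=g^2W$. Moreover, for an absolute constant $c_0>0$:*

*(a) if $W=\varphi^4$, then $D=0$ only for $l=r=g^2W$ or $l=r=0$;*

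*(b) if $5\le W\le6$, then $D\ge c_0\big((l-g^2W)^2+(r-g^2W)^2\big)$ near $l=r=g^2W$;*

*(c) if $2\le W\le5/2$ and $l+r$ is small, then $D\ge c_0(l+r)$;*

*(d) if $W\ge\varphi^5$ and $d\le1$, then $D\ge c_0$.*

*Proof.* **The golden shape.** Regard $M$ and $\Psi$ at $l=r=g^2W$ as functions of $W$. On the intervals $(\varphi^j,\varphi^{j+1})$, $j=0,\dots,4$, the derivative $M''$ equals
$$1,\quad\varphi-2g^2,\quad-2g,\quad g^6,\quad g^5,$$
and elsewhere it is zero. On every piece the table gives $\Psi'=M''/2+\mathrm{const}/W^2$. Thus $W^2\Psi'$ and $WM'-M$ have the same derivative. Both are continuous and vanish for $W\le1$. So $\Psi'=(M/W)'$ and $M=W\Psi$.

**Separation of variables.** For $W\le1$ we have $D=0$. Fix $1<W\le\varphi^5$ and put
$$d_0=g^3W,\qquad m_0=gW,\qquad u=E'-A'/W,\qquad v=B'-A'/W.$$
Substitution shows that $u(d_0)$ and $v(m_0)$ have the same value $\lambda$. For $d_0$ in $[0,1]$, $[1,\varphi]$ and $[\varphi,\varphi^2]$, this value is respectively
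$$0,\qquad\tfrac12(1-1/d_0)^2,\qquad\tfrac\varphi2-g^2-2g^2/d_0+g/(2d_0^2).$$
Let $U(y)=\int_{d_0}^y(u-\lambda)$ and $V(y)=\int_{m_0}^y(\lambda-v)$. Let $m_1\le m_2$ be the numbers $l+d$ and $d+r$. Since $m_1+m_2=W+d$ and $2m_0=W+d_0$,
$$D=U(d)+V(m_1)+V(m_2).\tag{2}$$

The table gives $yE''\ge g^3A''$ and $yB''\le gA''$. Hence $U$ is convex on $[0,d_0]$ and $V$ is convex on $[m_0,\infty)$. On $(1,\varphi)$ the function $E''=(2gy-1)/y^3$ is concave and lies between $g^3$ and $0.28$. So if $W\ge\varphi^3$, then $U$ is also convex on $[0,\varphi]$.

We next check that $v\ge\lambda$ on $[d_0,m_0]$. For $W\le\varphi^3$ this follows from $\lambda=0$ and $v=A'(y)(g/y-1/W)$. For $W>\varphi^3$, the function $v$ is concave on each of $[1,\varphi]$ and $[\varphi,\varphi^2]$, and nonincreasing afterwards. At the relevant endpoints we have $v(d_0)\ge u(d_0)=\lambda$ and $v(\varphi^2)\ge v(m_0)=\lambda$. If $d_0\le\varphi$, then also $v(\varphi)\ge u(\varphi)\ge\lambda$. This proves the claim, so $V\ge0$ on $[d_0,\infty)$.

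**Case 1: $d\le d_0$.** We have $m_2\ge W/2>d_0$, so $V(m_2)\ge0$. If $m_1\ge d_0$, then $D\ge U(d)\ge0$. Otherwise we use $d\le m_1$ and $(U+V)'=-\Gamma'\le0$ to get
$$D\ge U(m_1)+V(m_1)\ge V(d_0)\ge0.$$

**Case 2: $d\ge\varphi^2$.** Here $M=0$ and $E'=g^2$ on $[d,W]$. Therefore
$$D=\sum_{i=1}^2\int_{m_i}^W(B'-g^2)\ge0.$$

**Case 3: $d_0\le d\le d_1:=\min(W,\varphi^2)$.** The function $V(\max(y,m_0))$ is a convex minorant of $V$ on $[d_0,\infty)$. With $m=(W+d)/2$, this gives
$$D\ge\omega(d):=U(d)+2V(m).$$
Here $\omega(d)$ is the value of $D$ at $l=r$. The function $\omega$ is $C^1$, with $\omega(d_0)=\omega'(d_0)=0$. Also $\omega(d_1)\ge0$, by Case 2 or because $\omega(W)=0$. Its second derivative is
$$\omega''=E''(d)-\frac{A''(d)}W+\frac12\Big(\frac{A''(m)}W-B''(m)\Big)\ge U''(d).$$
In particular, $\omega$ is convex for $d\le1$.

On $(\varphi,d_1)$ the function $\omega''$ decreases. Indeed, while $m<\varphi^2$ it equals
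$$g(2d-1)/d^3-g/m^2-\varphi/(2W),$$
whose derivative is at most $3g(1-d)/d^4$. At $m=\varphi^2$ it jumps by $(g^2-\varphi/W)/2$, which is negative because $W=2\varphi^2-d<\varphi^3$. For $m>\varphi^2$, both $E''(d)$ and $-B''(m)$ are nonincreasing.

For $1<d<\varphi<m<\varphi^2$ we have
$$\omega''=E''(d)-g/m^2-g^2/(2W).\tag{3}$$

*Suppose $W\ge3$.* We claim that $\omega$ is convex for $d\le\varphi$. For $W\ge\varphi^3$ this follows from the convexity of $U$. Otherwise let $1<d<\varphi$. If $m<\varphi^2$, then (3) is at least $g^3-g/4-g^2/6>0$. If $m>\varphi^2$, then $W>3.6$ and $m<3$, so
$$\omega''\ge g^3-1/3.6+(\varphi^4-6g)/54>0.$$
Thus $\omega$ is first convex and then concave, and its boundary values give $\omega\ge0$.

*Suppose $W\le3$.* Then $\omega(1)\ge0$. If $W>\varphi$, then $\omega$ is concave on $[\varphi,d_1]$, since $\omega''(\varphi+)\le\sqrt5g^4-g/9-\varphi/6<0$. Two subcases remain.

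- Let $\sqrt5\le W\le3$. By (3), $\omega''\ge-g^2/(2\sqrt5)>-0.086$ on $(1,\varphi)$. Also
$$\omega'(1)=-\frac{g^2}2-\frac{2-\varphi/2}W+\frac{4g}{W+1}>0.027.$$
To check this, multiply the difference by $W(W+1)$. The result is a concave quadratic that is positive at $\sqrt5$ and at $3$. Since $0.043g<0.027$, Taylor's formula gives $\omega\ge0$ on $[1,\varphi]$. Concavity handles $[\varphi,d_1]$.

- Let $W\le\sqrt5$ and $1<d<\varphi$. If $m<\varphi$, then $\omega''\le0.28-1/(2\sqrt5)-g^3/2<0$. If $m>\varphi$, then (3) is at most
$$E''(d)-4g/(\sqrt5+d)^2-g^2/(2\sqrt5).$$
This function is concave on $[1,\varphi]$. At $d=4/3$ its value is below $-0.006$ and its slope is in $(0,0.016)$, so it is negative throughout. Hence $\omega$ is concave on $[1,d_1]$, and $\omega\ge0$ there.

**The range $W>\varphi^5$.** Formula (2) still holds with the $U,V,d_0,m_0,\lambda$ belonging to $W=\varphi^5$, because $B+\Gamma-g^5A$ has slope $\lambda$ beyond $\varphi^4$. Now $d_0=\varphi^2$, so Cases 1 and 2 cover everything.

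**Strictness.** For (d), Case 1 gives $D\ge\min(U(1),V(\varphi^2))>0$.

For (a), we have $U>0$ on $[0,d_0)$ and $V>0$ on $[d_0,W]\setminus\{m_0\}$. Case 2 is strict for $d<W$. Case 3 is strict for $d>d_0$, since $\omega''(d_0+)>0$ and $\omega(d_1)>0$.

Part (b) follows from (2), as $U''(d_0)>0$ and $V''(m_0)>0$. Part (c) follows from $D=\Gamma(W)-\Gamma(d)+O(lr)$ and $\Gamma'(W)>0$. ∎

### C. Proof of Theorem 1

Rescale so that $a=Q=1$.

(a) A random translate of $\Lambda$ has $\kappa LT$ points in the domain on average. With Lemma 1 this gives the upper bound.

Take a secure schedule with $n$ scans. A link with $W>1$ has $H\le1/\min(W,\varphi^5)$, and a link with $W\le1$ has $M=0$. So $HM\le\Psi$ for every link, by Lemma 2. The potential falls by at most $5g^3$ along each of the $2n$ chains. Therefore
$$\sum_RH_RM_R\le\sum_R\Psi_R\le5g^3n.$$

We have $M_R=\int A''(y)w_R(y)\,dy$, where
$$w_R(y)=(W-y)_+-(l+d-y)_+-(d+r-y)_++(d-y)_+.$$
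This is the measure of the positions of a band of width $y$ in which $p$ and $q$ are consecutive scans. For $1\le y\le\varphi^2$, every such band has its first scan by time $1$ and its last scan no earlier than $T-1$. Thus $\sum_RH_Rw_R(y)\ge(L-\varphi^2)(T-2)$. Integrating against $A''$, which has mass $\sqrt5$, gives the lower bound.

(b) Choose $\mu$ so that $[a,c]$ contains at most two of the link widths $\mu\varphi^j$. Apply to $\Lambda_\mu$ the map
$$(f,t)\mapsto((1+\epsilon)f+\epsilon\alpha t,\ t+\epsilon\beta f).$$
For small $\epsilon>0$ this lowers the density. For the link with vector $e_k^\mu$, it changes $\ln(WH)$ by
$$\epsilon\big(1+c_1\alpha(-\varphi^2)^k+c_2\beta(-g^2)^k\big)+O(\epsilon^2),$$
where $c_1,c_2\ne0$. Choose $\alpha,\beta$ to make this negative for the (at most two) relevant values of $k$.

The new lattice is secure for small $\epsilon$. Otherwise missed rectangles, translated into a bounded region, would have a limit of area $1$ with empty interior and width in $[a,c]$. By Lemma 1 that limit is the rectangle of a relevant link. The images of its four boundary points then force the missed rectangles to have area below $1$, a contradiction. ∎

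### D. Infinitesimal rigidity

Displace each $z\in\Lambda$ by $(\xi(z),\zeta(z))$. The first-order change of $\ln(WH)$ for the link $(z,z+e_k)$ is
$$\mathcal L_k(z)=\frac{\xi(z+e_{k-1})-\xi(z+e_{k-2})}{(-g)^{k-3}}+\frac{\zeta(z+e_k)-\zeta(z)}{\varphi^{k-3}}.$$
Call the displacements $\xi=c_1+c_3f$, $\zeta=c_2-c_3t$ *trivial*. They are tangent to the family of golden lattices.

**Lemma 3.** *There is an integer $k_0\ge1$ with the following property. For every finite $S\subset\Lambda$ there are a constant $C$ and finitely many forms $\mathcal L_k(z)$ with $|k|\le k_0$ such that, on $S$, every displacement is within $C\max|\mathcal L_k(z)|$ of a trivial one.*

*Proof.* Let $S_k$ denote the shift by $e_k$. The equations $\mathcal L_k=0$ form a system for $(\xi,\zeta)$ over $\mathbb C[S_0^{\pm1},S_1^{\pm1}]$, with rows
$$\big((-\varphi^2)^{k-3}S_{k-2}(S_{k-3}-1),\ \ S_k-1\big).$$

Suppose all $2\times2$ minors vanish at a nontrivial character $S_k\mapsto\lambda_k\in\mathbb C^*$. Neither column vanishes there, so the columns are proportional. Since $\lambda_k=\lambda_{k-2}^2\lambda_{k-3}$, the numbers $b_k=|\lambda_k-1|/|\lambda_k|^{1/2}$ satisfy $b_k=C'\varphi^{2k}b_{k-3}$ with $C'>0$. Along some residue class modulo $3$, the quantity $\ln b_k$ then grows quadratically, and hence so does $\big|\ln|\lambda_k|\big|$. This is impossible, because $\ln|\lambda_k|$ is a linear combination of $\varphi^k$ and $(-g)^k$.

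By Hilbert's basis theorem and the Nullstellensatz, there is a $k_0\ge1$ such that the minors of the rows $|k|\le k_0$ generate an ideal containing powers of $S_0-1$ and $S_1-1$. Minors annihilate both components of a solution. So every solution of this subsystem is polynomial.

For a solution of degree at most two, differences equal derivatives at the common midpoint $z+e_k/2$. Thus
$$\xi_f+\zeta_t+c'(-\varphi^2)^k\xi_t+c''(-g^2)^k\zeta_f=0,\qquad c',c''\ne0.$$
Three consecutive values of $k$ give $\xi_t=\zeta_f=0$ and $\xi_f=-\zeta_t$, so the solution is trivial. A solution of higher degree would give one of degree two by taking differences. Hence all solutions are trivial.

By linear duality, a finitely supported linear form that vanishes on all solutions is a finite combination of the equations. Apply this to a basis of the forms on $S$ that vanish on trivial displacements. ∎

### E. Proof of the lower bound in Theorem 2, and of Theorem 3

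Let $T\ge2$ and take $n$ scans in $[0,1]\times[0,T]$. We assume only that every empty open rectangle has area at most $1$. The plan is to apply Lemma 2 at a scale that changes slowly with time.

Put $Y=\varphi^{k_0+20}$ and $e^J=\varphi^{10}Y$. We later choose a large $\rho$, a large $\rho'$, a small $\delta$ and a large $K$, in that order. Implied constants never depend on $K$, $T$ or the schedule. They depend on $\delta$ only in Step 5.

**Step 1: a potential that vanishes on golden lattices.** For $s\in\mathbb R$, let $D_s(R)$ be $\Psi-HM$, computed after the rescaling $(f,t)\mapsto(e^{-s}f,e^st)$. In those units,
$$D_s(R)\ge D+(1-WH)M/W\ge0.\tag{4}$$

Consider a state of $p$ with neighbors $p',p''$ at distances $l,r$. Let $\tau(\cdot,\cdot)$ be the mean time of the scans among its two arguments, minus $t_p$. If both arguments are walls, use the mid-time of the chain's first link, or $t_p$ if there is none. Define
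$$F=\tfrac12\Phi(l,r)\mp\big[A(l+r)\tau(p',p'')-A(l)\tau(p',p)-A(r)\tau(p,p'')\big],$$
with the upper sign for forward chains. Let $F_s$ be $F$ computed after the same rescaling.

Then $D_s(R)$ is the total decrease of $F_s$ in the two transitions (1). Indeed, the terms with $A(l)$ and $A(r)$ cancel, and for each other length the two time coefficients combine to $H$. Further:

- **(F1)** $F_s=O(1)$, since $|\tau|\le1/(l+r)$. Also $F_s=0$ if $l+r\le e^s$.
- **(F2)** If $l,r\ge\varphi^4e^s$, then $F_s$ is a quantity independent of $s$ plus a remainder. The remainder is zero if both neighbors are scans, and $O(e^s/(l+r))$ otherwise. This follows from $A(y)=\sqrt5y-\varphi^3$ for large $y$.
- **(F3)** $F_s=0$ on every state of a golden lattice. By central symmetry, corresponding forward and backward states have equal values. Since $D_s=0$ on golden links, the values are constant along chains. They vanish on narrow states.

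**Step 2: a slowly varying scale.** Put
$$h(t)=\max\big(e^{-J},\ \min(t,T-t)/K\big),\qquad \chi_s(t)=\psi(s+\ln h(t)).$$
Here $\psi$ is a fixed smooth probability density, supported on $[-J,J]$ and positive inside. The function $h$ is $1/K$-Lipschitz, and $\int_0^Tdt/h=O(K\ln T)$. The *local units* at $p$ are given by $(f,t)\mapsto(h(t_p)f,\,t/h(t_p))$.

With $t_R$ the mid-time of a link, define the nonnegative numbers
$$\bar D(R)=\int\chi_s(t_R)D_s(R)\,ds,\qquad z_p=5g^3-\int\chi_s(t_p)\,\Phi\big(e^{-s}f_p,e^{-s}(1-f_p)\big)\,ds,$$
and put $Z=\sum_R\bar D(R)+\sum_pz_p$.

Take a chain of $p$ with states $\Delta_0,\dots,\Delta_m$ and link mid-times $t_1,\dots,t_m$. Set $t_0=t_p$, so that the $t_i$ are monotone. By summation by parts, the chain contributes to $\sum\bar D$ the amount
$$\int\chi_s(t_p)F_s(\Delta_0)\,ds+\sum_{i=1}^m\int\big[\chi_s(t_i)-\chi_s(t_{i-1})\big]F_s(\Delta_{i-1})\,ds.\tag{5}$$
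There is no terminal term. The width of $\Delta_m$ is at most $\min(1,1/\min(t_m,T-t_m))$, so (F1) applies when $K\ge e^J$.

Let $X_p$ be the sum over $i$ in (5), added over both chains of $p$. The two initial terms add up to
$$5g^3-z_p-\ell_p\int\chi_s(t_p)e^sA(e^{-s})\,ds.$$
Here $\ell_p$ is half the time between the predecessor and the successor of $p$, with $p$ replacing a missing one. We have $\sum\ell_p\ge T-2$, $\sum\ell_p/h(t_p)=O(K\ln T)$, and $e^sA(e^{-s})\ge\sqrt5-\varphi^3e^s$. Hence
$$Z\le5g^3(n-\kappa T)+O(K\ln T)+\sum_p|X_p|.\tag{6}$$

If $\Delta_{i-1}$ has width $W$, then $|t_i-t_p|\le1/(2W)$. By (F1) and the Lipschitz bound, a nonzero term in (5) has $|t_i-t_p|\le e^Jh(t_p)$, once $K\ge2e^J$. In this range $h$ is within a factor $2$ of $h(t_p)$, and
$$\int|\chi_s(t_i)-\chi_s(t_{i-1})|\,ds=O\Big(\frac{|t_i-t_{i-1}|}{Kh(t_p)}\Big).\tag{7}$$
Thus $X_p=O(1/K)$ for every scan.

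**Step 3: tame scans.** Call $p$ *tame* if $z_p+\sum_{R\ni p}\bar D(R)<\delta$. At most $2Z/\delta$ scans are not tame.

Work in the local units of a tame $p$. Its distance from each wall exceeds $Y$, since $\Phi(1,\infty)<5g^3$ and $z_p$ is small. So each of its chains starts with width above $2Y$ and ends with width at most $1/K$.

Call a link of $p$ *visible* if $d\le Y$ and $W\ge1/Y$. For such a link, $\chi_s(t_R)$ is bounded below on all local scales between $\varphi^{-5}/Y$ and $\varphi^7Y$. Lemma 2(d) therefore forces $W\le\varphi^6Y$. By (4), Lemma 2(a) and compactness, a visible link is of one of two kinds as $\delta\to0$. Either it is close to golden, or it is *thin*, meaning that $(l+r)/W$ is close to $0$. For a link close to golden, (4) and Lemma 2(b) give
$$(l/W-g^2)^2+(r/W-g^2)^2+(1-WH)=O(\bar D(R)).\tag{8}$$
By Lemma 2(c), the sum of $(l+r)/W$ over thin visible links is $O(\delta)$.

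No visible link with $W\ge2/Y$ is thin. After such a link, $p$ would be relatively very close to one neighbor. The next link would be visible and could not be close to golden, so it would be thin too. Inductively all later links would be thin, and the width would lose only an $O(\delta)$ fraction in total. This contradicts the final width being at most $1/K$.

The first link that brings the width to at most $Y$ is visible. So each chain of $p$ contains a *run* of consecutive nearly golden links, through which the width falls from above $Y$ to below $2/Y$. In a golden link the new scan lies on the side of the farther neighbor. Hence the partners of $p$ in a run alternate sides, and the sides of a link are the two preceding partners.

The run also provides an empty box of fixed size adjacent to $p$ and extending to both sides of $f_p$. Consequently, tame scans are separated by a constant in local units.

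**Step 4: regular scans.** Call $p$ *regular* if all scans within local distance $\rho'$ of it are tame. Let $\epsilon_p^2$ be the sum of $\bar D(R)$ over all links of these scans. By separation, $\epsilon_p^2=O(\delta)$. Write $\epsilon=\epsilon_p$ and use the local units of $p$.

By (8), there is a $\mu\in[1,\varphi^2]$ such that the forward run of $p$ has partners at $p+e_k^\mu+O(\epsilon)$ for $|k|\le k_0+5$. Say that a link $(q,q')$ has *type $k$* if $q'-q=e_k^\mu+O(\epsilon)$, and then write $q'=\sigma_kq$. If a chain of a nearby tame scan contains one such link, that link lies in its run. The chain then contains all these types, and we call it *typed*.

Suppose the forward chain of $q$ is typed and $|k|\le k_0+2$. The sides of $(q,\sigma_kq)$ are $\sigma_{k-1}q$ and $\sigma_{k-2}q$. Reading the same sides from the backward chain of $\sigma_kq$ gives
$$\sigma_{k-2}\sigma_{k-1}q=\sigma_{k-1}\sigma_{k-2}q=\sigma_kq.$$
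So both chains of $\sigma_0q$ and of $\sigma_1q$ are typed. The symmetric statement holds backwards in time.

Iterate a bounded number of times, taking $\rho'$ large enough. In any prescribed box, every point of $p+\Lambda_\mu$ then has a scan with typed chains within $O(\epsilon)$ of it.

There are no other scans in that box. The parallelograms spanned by the ends and sides of the type $0$ links tile the plane in $\Lambda_\mu$. So the empty rectangles of the actual type $0$ links cover the box, apart from $O(\epsilon)$-neighborhoods of lattice points. By separation, each such neighborhood contains only one scan. In particular, $p$ is $(\rho,\eta)$-golden if $\delta$ is small.

We now improve $O(\epsilon)$ to $O(\epsilon^2)$. Apply Lemma 3 to a set $S$ whose image covers $\Lambda_\mu\cap[-2\rho,2\rho]^2$ for all $\mu\in[1,\varphi^2]$. Take $\rho'$ large enough to include all the links that the lemma requires. For these links, $\ln(WH)=O(\epsilon^2)$ by (8). The displacements are $O(\epsilon)$, so the linearizations $\mathcal L_k(z)$ are also $O(\epsilon^2)$. By Lemma 3, *the scans within local distance $\rho$ of $p$ lie within $O(\epsilon_p^2)$ of an exact golden lattice.*

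**Step 5: absorbing the errors.** Let $p$ be regular, and let $x_p$ be its local distance from the nearer wall. Only local scales in $[e^{-J}/2,2e^J]$ occur in $X_p$. We divide its states into three groups.

- States of width at most $e^{-J}/2$ contribute nothing, by (F1).
- For states with $l,r\ge2\varphi^4e^J$, use (F2) and $\int\chi_s\,ds=1$. Only states with a wall as neighbor contribute, and these have width at least $x_p$. Their remainders are $O(1/x_p)$, and the corresponding $t_i$ move by at most $1/x_p$ in total. By (7), they contribute $O(1/(Kx_p^2))$.
- If $\rho$ is large enough, all other states are $O(\epsilon_p^2)$-perturbations of states of a golden lattice. For these scales $F_s$ is uniformly Lipschitz on such states. By (F3) and (7), they contribute $O(\epsilon_p^2/K)$.

Separation of the tame scans gives
$$\sum_{p\text{ regular}}\epsilon_p^2=O(Z),\qquad\sum_{p\text{ regular}}x_p^{-2}=O\Big(\int_0^T\frac{dt}h\Big)=O(K\ln T).$$
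It also shows that a scan which is not tame lies within local distance $\rho'$ of only $O(1)$ tame scans. Thus $O(Z)$ scans are not regular, and each of these has $X_p=O(1/K)$.

Substituting in (6),
$$Z\le5g^3(n-\kappa T)+O(K\ln T)+O(Z/K).$$
Fix $K$ so large that the last term is at most $Z/2$. Then
$$0\le Z\le10g^3(n-\kappa T)+C\ln T.$$
This proves the lower bound in Theorem 2. Since $N_\infty(T)\le\kappa T$ by Lemma 1 and averaging, and only $O(Z)$ scans are not regular, it also proves Theorem 3. ∎

### F. Proof of the upper bound in Theorem 2

By Lemma 1 and rescaling, it suffices to find a rectangle of area $T$ containing at most $\kappa T-C_2\ln T$ points of $\Lambda$.

Take sides $w=\theta\sqrt T$ and $w'=\sqrt T/\theta$, where $\theta\in[1,2]$. Let $X(z)$ be the number of lattice points in the rectangle translated by $z$, minus $\kappa T$. This function on $\mathbb R^2/\Lambda$ has mean zero. At a nonzero dual vector $\gamma=(\gamma',\gamma'')$,
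$$|\widehat X(\gamma)|=\frac{\kappa\,|\sin(\pi w\gamma')\sin(\pi w'\gamma'')|}{\pi^2|\gamma'\gamma''|}.$$

The dual lattice contains the vectors $\gamma_k=\kappa(\varphi^{k-3},-(-g)^k)$. Fix a large integer $G$, and let $I$ be the set of multiples $k$ of $G$ with $\varphi^{|k|}\le T^{1/4}$. For large $T$ and $k\in I$, each sine has modulus at least $1/10$ outside a set of $\theta$ of measure at most $1/4$. Hence some $\theta$ satisfies
$$\sum_{k\in I}|\widehat X(\gamma_k)|\ge c_*|I|,$$
where $c_*>0$ is independent of $G$.

Consider the Riesz product
$$\Pi(z)=\prod_{k\in I}\big(1+\cos(2\pi\gamma_k\cdot z+\vartheta_k)\big).$$
It is a probability density, since no nonempty signed sum of these $\gamma_k$ vanishes. Choose the phases so that the terms with one cosine contribute $-\sum_{k\in I}|\widehat X(\gamma_k)|$ to $\int X\Pi$.

Consider a signed sum of at least two $\gamma_k$ whose extreme indices differ by $iG$. The largest index dominates its first coordinate, and the smallest dominates its second. So $|\widehat X|=O(\varphi^{-iG})$ at this sum. For given extreme indices, the coefficients of these sums in $\Pi$ have total modulus $2^{i-1}$. All remaining terms therefore contribute at most
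$$O\Big(|I|\sum_{i\ge1}2^i\varphi^{-iG}\Big)\le c_*|I|/2$$
when $G$ is large. It follows that $X(z)\le-c_*|I|/2\le-C_2\ln T$ for some $z$.

Finally, stretching one axis by $T$ turns a set of dispersion $1/T$ in the unit square into a set of the kind treated in Section VII-E. Conversely, a secure schedule gives a set of dispersion at most $1/T$. The two bounds therefore yield the stated formula for the minimal dispersion. ∎
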